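# Deep Neural Collapse Reaches Only Θ(L/log L) Layers in Optimal Regularized ResNets and Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Súkeník, Lampert and Mondelli showed that global optima of regularized ResNets and transformers with LayerNorm approach neural collapse in any fixed number of final layers as the depth $L$ grows. They left open what happens in a constant fraction of the layers. We determine how far collapse extends when the blocks have one MLP layer and their biases are regularized or absent. For at least three classes, and under explicit conditions on the data, every global optimum has $\Theta(L/\log L)$ approximately collapsed layers. In all but a vanishing fraction of the layers, the features are instead asymptotically collinear. We identify these layers: in ResNets the weights have asymptotically rank two, and in transformers the class token has one coordinate as large as LayerNorm permits. The proofs rest on matching upper and lower bounds for the optimal loss, with the exact leading constant.

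## 1 Introduction

Papyan, Han and Donoho [2] observed a common pattern in the last layer of trained classifiers. Each class shrinks to a point (NC1), these points form a regular simplex (NC2), and the classifier aligns with them (NC3). The pattern is called neural collapse (NC). It builds up over several layers [4, 5], and its appearance before the last layer is known as deep neural collapse.

Most explanations of NC use the unconstrained features model (UFM) [3], which ignores the inputs. Súkeník, Lampert and Mondelli [1] justified this model for LayerNorm ResNets and transformers. For blocks with one MLP layer, they proved that the optimal end-to-end loss tends to the UFM optimum as the depth $L$ grows, and deduced that any fixed number of final layers collapses. They suggested that collapse should occur to some extent in a constant fraction of the layers, and posed the description of the NC metrics across depth as an open problem.

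We solve this problem for networks whose block biases are regularized or absent. Our contributions are as follows.

- For ResNets and for transformer classifiers, the last $cL/\log L$ layers of every global optimum are approximately collapsed, and at most $CL/\log L$ layers of the whole network are. The result of [1] therefore extends to this order and no further.
- In ResNets, NC1 decays geometrically with the layer index, while NC2 fails. Almost all layers have asymptotically collinear features and weights of rank two.
- In transformers, the class-token features are also asymptotically collinear in almost all layers. They concentrate at a vector with a single outlier coordinate.
- For both architectures we compute the gap between the optimal loss and the UFM optimum up to a relative error $O(1/\log L)$.

The last item drives the others. Its precision forces almost every block to be a near-equality case of a sharp inequality, and the equality cases determine the hidden geometry.

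The objective in [1] leaves block biases unpenalized. We do not cover that endpoint, for a reason given in Section 4.4. For ResNets, an arbitrarily small bias penalty suffices.

## 2 Related work

**Deep unconstrained features.** In the deep ReLU UFM without skip connections, deep NC is optimal for two classes [6]. With more classes it can be beaten by solutions of lower rank [7]; see [8, 9] for related results. As noted in [1], skip connections remove this effect from the deep UFM, since collapsed features can be copied at no cost. We show that low rank returns once the features must be computed from data.

**Collapse across layers.** Geometric decay of NC1 was observed in [4] and derived for linear networks in [12, 13]. For ResNets, [11] proves monotonicity of NC metrics assuming that features follow a geodesic, and [10] proves optimality of deep NC1 for a constrained representation cost. We assume nothing about the trajectories.

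**Low rank and outliers.** The bottleneck rank of deep networks was introduced in [14]. After [1], the work closest to ours is that of Boix-Adsera [15]. In a certain limit, it bounds the cost of representing a given function by an unnormalized ResNet between two notions of rank. Our constructions follow its layout: a long linear stage between two nonlinear stages that are shorter by a logarithmic factor. Its lower bound concerns the Jacobian of a prescribed function, whereas we control the hidden layers of all optima on a finite dataset. Outlier coordinates, or massive activations, are observed in trained transformers [16] and have been related to low-rank middle layers [17] and to attention sinks [18]. The mechanism found here involves only the MLP and LayerNorm.

**Tools.** Cross-ratios are standard invariants for Kuramoto-type dynamics on spheres [19]. ReLU shears are used to steer finite sets in [20]. Lemma A.3 is a dissipativity argument of the kind used in turnpike theory [21].

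## 3 Preliminaries

**Notation.** There are $K\ge3$ classes of equal size and $N$ samples in total. Sample $i$ has class $k(i)$. The width is $d\ge K+1$. Let $H=\mathbf 1^\perp\subset\mathbb R^d$, let $\Pi$ be the orthogonal projector onto $H$, and let $\mathbb S$ be the unit sphere of $H$. With $\nu(y)=\Pi y/|\Pi y|$, LayerNorm equals $\sqrt d\,\nu$. We divide all features by $\sqrt d$, so that they lie in $\mathbb S$.

We write $\sigma$ for the ReLU, $u_\pm=\sigma(\pm u)$, and $\|\cdot\|$ for the Frobenius norm. Set
$$\Lambda=\log(L/\log L).$$
All statements are for sufficiently large $L$. Constants $c,C>0$ and those in $O(\cdot)$ may depend on the data, width, loss and regularization strengths. They never depend on $L$, the layer or the parameters.

**ResNets and transformers.** An MLP block is the map
$$F_l(u)=\nu\big(u+\sigma(W_lu+b_l/\sqrt d)\big),\qquad l=0,\dots,L-1 .$$

**Definition 3.1.** For inputs $x_i\in\mathbb R^{d_0}$, the ResNet has features $u_i^0=\nu(W_ex_i+b_e)$ and $u_i^{l+1}=F_l(u_i^l)$.

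**Definition 3.2.** For a sequence of tokens or patches $x_1,\dots,x_T\in\mathbb R^{d_0}$, the transformer computes
$$v^0_t=\nu(W_ex_t+\pi_t),\qquad u^l_t=\nu\Big(v^l_t+W^l_OW^l_V\sum_{s\le t}a^l_{ts}v^l_s\Big),\qquad v_t^{l+1}=F_l(u^l_t).$$
Here $\pi_t$ is a learned positional embedding, and $(a^l_{ts})_{s\le t}$ is the softmax of the scores $\sqrt d\,\langle W^l_Kv^l_s,W^l_Qv^l_t\rangle$. Each sequence has one label, predicted at position $T$. From now on, $u_i^l$ and $v_i^l$ denote the features of sequence $i$ at position $T$, and $u_i^L=v_i^L$.

These are the architectures RN1 and T21 of [1], the latter with the last-position readout of [1, Appendix B.1]. In both, the logits are $\sqrt d\,W_Lu_i^L$. We consider parameters for which all normalizations are defined on the training set.

**Objective and unconstrained features model.** Let $\ell(y,k)$ be the cross entropy (CE) or the squared error $\frac12|y-e_k|^2$ (MSE). The UFM minimizes
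$$\mathcal U(W,U)=\frac1N\sum_i\ell\big(\sqrt d\,Wu_i,k(i)\big)+\frac\lambda2\|W\|^2$$
over $W\in\mathbb R^{K\times d}$ and $U=(u_i)\in\mathbb S^N$, where $\lambda>0$. Its minimum is $\mathcal U^*$. The end-to-end objective, shifted by $\mathcal U^*$, is
$$\operatorname{Gap}(\theta)=\mathcal U(W_L,U^L)-\mathcal U^*+\sum_{l<L}\Big(\frac\lambda2\|W_l\|^2+\frac{\lambda_b}2|b_l|^2\Big).$$
For transformers we add $\lambda/2$ times the squared norms of all attention matrices. Embeddings are not penalized. We allow $\lambda_b\in(0,\infty]$, where $\infty$ means that the blocks have no biases, and we put $\beta^2=\lambda/(d\lambda_b)$.

Let $\operatorname{Gap}^*_L=\inf_\theta\operatorname{Gap}(\theta)$. We call $\theta$ *near-optimal* if
$$\operatorname{Gap}(\theta)\le\operatorname{Gap}_L^*+(\log L)/L .$$
Near-optimal parameters always exist and include all global optima.

**Neural collapse metrics.** Let $\Sigma_W^l$ and $\Sigma_B^l$ be the within-class and between-class covariances of the $u_i^l$. Let $\Sigma^l=\Sigma^l_W+\Sigma^l_B$, and let $\bar M_l$ have the centered class means as columns.

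**Definition 3.3.** Set
$$\mathrm{NC1}_l=\frac{\operatorname{tr}\Sigma_W^l}{\operatorname{tr}\Sigma^l_B},\qquad \mathrm{NC2}_l=\Big\|\frac{\bar M_l^\top\bar M_l}{\|\bar M_l\|^2}-\frac{I_K-\mathbf 1\mathbf 1^\top/K}{K-1}\Big\|,\qquad \mathrm{off}_l=1-\frac{\lambda_{\max}(\Sigma^l)}{\operatorname{tr}\Sigma^l}.$$
The first two are $\infty$ if $\Sigma_B^l=0$, and the third is $0$ if $\Sigma^l=0$. Layer $l$ is *$\epsilon$-collapsed* if $\mathrm{NC1}_l\le\epsilon$ and $\mathrm{NC2}_l\le\epsilon$.

The quantity $\mathrm{off}_l$ is the share of variance outside the top principal direction. It vanishes exactly when the features are collinear. Since $K\ge3$, an $\epsilon$-collapsed layer with $\epsilon\le1/8$ satisfies
$$\mathrm{off}_l\ge\frac{\operatorname{tr}\Sigma_B^l-\lambda_{\max}(\Sigma_B^l)}{\operatorname{tr}\Sigma^l}\ge\frac{1/2-\epsilon}{1+\epsilon}\ge\frac13. \tag{1}$$

## 4 Main results

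### 4.1 The unconstrained features model near its optimum

We use two facts from [1, Section 4.1]. First, every UFM minimizer has $u_i=z_{k(i)}$, where $z_1,\dots,z_K$ form a centered regular simplex for CE and an orthonormal system for MSE. Second, the distance from $(W,U)$ to the set of minimizers tends to zero as $\mathcal U(W,U)\to\mathcal U^*$. We also need two quantitative bounds.

**Lemma 4.1.** For all $(W,U)$, we have $\mathcal U(W,U)-\mathcal U^*\ge c\operatorname{tr}\Sigma_W$. If $W^*$ and $(z_k)$ form a minimizer, then $\mathcal U(W^*,U)-\mathcal U^*\le C\max_i|u_i-z_{k(i)}|^2$.

Complete proofs of this lemma and of all results below are in Appendix A.

### 4.2 Optimal ResNets have collinear features in almost all layers

Some condition on the data is necessary. If the inputs are affinely independent, the embedding alone produces exact collapse and all blocks can be zero.

**Assumption 4.2.** The inputs are distinct, and the convex hulls of any two classes have a common interior point.

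For example, this holds with probability tending to one as $N\to\infty$ when the classes are drawn from fixed nondegenerate Gaussians.

**Theorem 4.3.** For the ResNet, under Assumption 4.2 and for any $\lambda_b\in(0,\infty]$,
$$\operatorname{Gap}^*_L=\frac{\lambda\Lambda^2}{16L}+O\Big(\frac\Lambda L\Big).$$
For every near-optimal $\theta$ there are numbers $\zeta_l\ge0$ with $\sum_{l<L}\zeta_l^2\le CL/\Lambda$ such that the following hold for $l<L$ and $t=l/L$.

**(a)** There are unit vectors $\eta_l,\tau_l$ with $|\langle\eta_l,\tau_l\rangle|\le C\zeta_l$ and
$$\Big\|\frac{4L}{\Lambda}W_l-(\eta_l\eta_l^\top-\tau_l\tau_l^\top)\Big\|\le C\zeta_l .$$

**(b)** $\mathrm{off}_l\le C(\zeta_l^2+\mathrm{NC1}_l)$.

**(c)** Every distance between features of different classes is $e^{-(1-t)\Lambda/4+O(\sqrt\Lambda)}$. The largest within-class distance is $e^{-(1+t)\Lambda/4+O(\sqrt\Lambda)}$.

**(d)** If $l\ge CL/\sqrt\Lambda$, then $\log\mathrm{NC1}_l=-t\Lambda+O(\sqrt\Lambda)$.

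The average of $\zeta_l^2$ is $O(1/\log L)$. Thus, outside a vanishing fraction of the layers, the classes form $K$ tight clusters along a short line segment. Each block stretches this segment and contracts one orthogonal direction. The leading term of the gap does not depend on the data, $K$, $d$, $\lambda_b$ or the choice of loss.

*Proof sketch.* Take two samples from each of two classes and form their cross-ratio, with between-class distances in the numerator. For a suitable choice of samples it is bounded after the embedding. Near the UFM optimum it is at least $c/\operatorname{tr}\Sigma_W^L$. To first order, normalization cancels from the cross-ratio, and we show that a ReLU block increases its logarithm by at most $\sqrt8\,\|W_l\|$. Balancing weight decay against Lemma 4.1 gives the lower bound, and an explicit network matches it.

Almost every block must therefore nearly attain the constant $\sqrt8$. This forces (a), with $\eta_l$ pointing from one class to the other. The same block must do this for all pairs of classes, so the classes are collinear. ∎

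### 4.3 Optimal transformers keep the class token at an outlier vector

**Assumption 4.4.** The input sequences are distinct and end with a common class token.

Let $m_r=-\nu(e_r)$ for $r=1,\dots,d$. The LayerNorm output $\sqrt d\,m_r$ has one coordinate equal to $-\sqrt{d-1}$ and all others equal to $1/\sqrt{d-1}$. No LayerNorm output has a coordinate of larger magnitude.

**Theorem 4.5.** For the transformer, under Assumption 4.4 and for any $\lambda_b\in[\lambda,\infty]$,
$$\operatorname{Gap}_L^*=\frac{\lambda\Lambda^2}{2\rho L}+O\Big(\frac\Lambda L\Big),\qquad \rho=1+\Big(1-\frac1d\Big)(1+\beta^2).$$
For every near-optimal $\theta$ there are numbers $\zeta_l\ge0$ with $\sum_{l<L}\zeta_l^2\le CL/\Lambda$ such that, for $l<L$,
$$\mathrm{off}_l\le C\zeta_l^2\qquad\text{and}\qquad\min_r\max_i|u_i^l-m_r|\le C\zeta_l .$$

In particular, $\rho=2-1/d$ without biases and $\rho=2-1/d^2$ when $\lambda_b=\lambda$.

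The reason is that attention moves the class token at a cost linear in the displacement, while the MLPs pay a quadratic cost. An optimal network therefore uses attention to write a very small signal, which the MLPs amplify. An MLP amplifies differences partly by shortening the feature, because LayerNorm then rescales it. A ReLU output is nonnegative, so it can shorten $u$ only through the negative coordinates of $u$. On $\mathbb S$, the norm $|u_-|$ is maximized exactly at the points $m_r$.

### 4.4 Deep neural collapse reaches Θ(L/log L) layers

**Corollary 4.6.** In the setting of Theorem 4.3 or Theorem 4.5, there is $\epsilon_0>0$ such that the following holds. For each $\epsilon\in(0,\epsilon_0]$ there is $c_\epsilon>0$ such that, for all large $L$ and every near-optimal network:

1. the last $c_\epsilon L/\log L$ layers are $\epsilon$-collapsed;
2. at most $CL/\log L$ layers are $\epsilon$-collapsed.

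**Collapse in a constant fraction of the layers.** For ResNets, the progressive collapse anticipated in [1] holds for NC1, by Theorem 4.3(d). Full collapse fails in both architectures. For every fixed $a>0$, almost none of the last $aL$ layers is collapsed. The simplex is formed only at the end, and an optimal network cannot form it early and then refine it.

**The role of biases.** If $\lambda_b=0$, the blocks with $W_l=0$ cost nothing and can move features by order one. The objective then no longer forces consecutive layers to be close, and we make no claim in that case. For ResNets, very little bias decay is needed. The formula for the gap, Theorem 4.3(a)–(b) and Corollary 4.6(2) remain true for $\lambda_b=\lambda_b(L)$ whenever $\lambda_bL/\log^2L\to\infty$ (see Appendix A.6).

## 5 Conclusion

In optimal regularized ResNets and transformer classifiers, deep neural collapse occupies a fraction $\Theta(1/\log L)$ of the layers. Almost all of the remaining depth is spent in a collinear configuration, where weight norm buys separation most efficiently. The UFM thus describes the end of these networks but not a typical hidden layer.

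The results are asymptotic in $L$ for fixed data, and they concern optima rather than training dynamics. Unpenalized biases, pre-LN architectures, two-layer MLP blocks and next-token prediction are not covered. The last of these is a natural next step, since the network must then amplify the context while also suppressing the current token.

## A Deferred proofs

Write $A_l=[W_l,\sqrt{\lambda_b/\lambda}\,b_l]$, with last column zero if $\lambda_b=\infty$. Put $\hat u=(u,\beta)$ and $\omega_l=\|A_l\|$. Then $F_l(u)=\nu(u+\sigma(A_l\hat u))$, and block $l$ costs $\lambda\omega_l^2/2$.

Let $\rho=8$ for ResNets, and let $\rho$ be as in Theorem 4.5 for transformers. In both cases set
$$h=\Lambda/(\rho L).$$
We repeatedly use $\big|y/|y|-y'/|y'|\big|\le2|y-y'|/|y|$.

### A.1 Proof of Lemma 4.1

We follow the usual convexity argument for the UFM. Let $s=\operatorname{tr}\Sigma_W\in[0,1]$ and $a=\sqrt{d/K}\,\|W\|$. The class means satisfy $\frac1K\sum_k|\mu_k|^2=1-s$.

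For CE, Jensen's inequality gives $\ell(y,k)\ge\phi(y_k-\bar y)$, where $\bar y$ is the mean logit and
$$\phi(t)=\log\big(1+(K-1)e^{-Kt/(K-1)}\big).$$
For MSE, $\ell(y,k)\ge\phi(y_k)$ with $\phi(t)=\frac12(1-t)_+^2$. In both cases $\phi$ is convex and nonincreasing. By Jensen and Cauchy–Schwarz,
$$\mathcal U(W,U)\ge\phi(a\sqrt{1-s})+\frac{\lambda K}{2d}a^2\ge\psi(a)+\frac12a|\phi'(a)|s,\qquad\psi(a):=\phi(a)+\frac{\lambda K}{2d}a^2 .$$

The collapsed configurations attain $\psi(a)$, so $\mathcal U^*=\min\psi$. The function $\psi$ is strongly convex, and its minimizer satisfies $|\phi'(a^*)|=\lambda Ka^*/d>0$. Near $a^*$, the term $\frac12a|\phi'(a)|s$ is at least $cs$. Away from $a^*$, we have $\psi(a)-\mathcal U^*\ge c\ge cs$. This proves the first claim.

The second claim holds because $\mathcal U(W^*,\cdot)$ is smooth on $\mathbb S^N$ and is minimized at $(z_{k(i)})_i$. ∎

### A.2 The constructions

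**Proposition A.1.** In both settings, $\operatorname{Gap}_L^*\le\lambda\Lambda^2/(2\rho L)+C\Lambda/L$.

*Proof.* A *shear* is a map $y\mapsto y+\sigma(\langle w,y\rangle)v$ of $H$, where $v,w\in H$ and $v\perp w$. It is positively homogeneous and bi-Lipschitz, so it induces a Lipschitz map of $\mathbb S$.

This map is realized exactly by $J=\lfloor L/\Lambda\rfloor$ bias-free blocks with weight $(v+|v|\mathbf 1)w^\top/J$. Indeed, $v+|v|\mathbf 1$ is entrywise nonnegative, $\Pi$ removes $\mathbf 1$, and homogeneity allows all normalizations to be postponed. For bounded $v$ and $w$, these blocks cost $O(1/J)=O(\Lambda/L)$ in total.

Let $m=m_1$ and choose orthonormal $\eta,\tau\in H\cap m^\perp$. Write $[p,s]=\nu(m+p\eta+s\tau)$. The network consists of $N$ shears, then a middle stage of
$$M=L-(N+6K)J=L\,(1-O(1/\Lambda))$$
blocks, then $6K$ shears.

*First stage.* Suppose the features are $[0,\gamma s_i]$, where $0<\gamma\le1$ and the $s_i$ are distinct and independent of $L$. Let numbers $|p^{(k)}|\le\gamma$ be given. We can move the features to $[p^{(k(i))},\gamma s_i]$ as follows.

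Order the $s_i$ increasingly, and take knots $t_1=s_1-1$ and $t_j=s_{j-1}$ for $j>1$. The triangular system
$$\sum_ja_j\sigma(s_i-t_j)=p^{(k(i))}/\gamma$$
has a bounded solution. Apply the $N$ shears with $v=a_j\eta$ and $w=\tau-\gamma t_jm$.

*Last stage.* There are $6K$ shears, independent of $L$, that take $[k/(2K),0]$ to $z_k$ for all $k$.

To move one point $u$ to $u'$ while fixing the other points $u_j$, suppose that $u,u',u_j$ are linearly independent for each $j$. Put $v=u'-u$. Choose $w\perp u,u'$ with $\langle w,u_j\rangle\ne0$ for all $j$, and choose $w'\perp v$ with $\langle w',u\rangle=1$. For large $R$, the function
$$g(y)=\sigma(\langle Rw+w',y\rangle)+\sigma(\langle Rw-w',y\rangle)-2\sigma(\langle Rw,y\rangle)$$
equals $1$ at $u$ and $0$ at each $u_j$. The map $y\mapsto y+g(y)v$ is a composition of three shears.

The starting points are pairwise linearly independent, as are the targets, and $\dim H\ge3$. We can therefore move the points one at a time to generic positions, and then one at a time to their targets.

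It remains to design a middle stage with
$$\sum\omega_l^2\le\frac{\Lambda^2}{\rho M}+C\frac\Lambda L$$
that ends with every feature of class $k$ within $Ce^{-\Lambda/2}$ of $[k/(2K),0]$. The last stage and Lemma 4.1 then give a UFM excess of $O(e^{-\Lambda})=O(\Lambda/L)$, and the proposition follows.

In each architecture we choose $\alpha\asymp\Lambda/L$ and $\chi\ge1+\alpha$, and put $P_j=\chi^{j-M}$ and $\gamma=P_0$. Note that $\sum_{j<M}P_j\le1/\alpha$.

*Middle stage for ResNets.* Take $\alpha=\Lambda/(4M)$ and $\chi=1+\alpha$, so that $\gamma\asymp e^{-\Lambda/4}$. Embed $x$ as $[0,\gamma\langle a,x\rangle]$ for a fixed generic $a$, and run the first stage with $p^{(k)}=\gamma k/(2K)$. At step $j=0,\dots,M-1$, use zero bias and
$$W=\alpha\big(\eta\eta^\top-\tau\tau^\top+CP_j\mathbf 1m^\top\big).$$
If $|p|+|s|\le CP_j$, all preactivations at $[p,s]$ are nonnegative, and the block maps $[p,s]$ to $[(1+\alpha)p,(1-\alpha)s]$. For a large enough $C$, this condition holds at every step by induction.

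At the end, $p=k/(2K)$ and $|s|\le C\gamma^2\le Ce^{-\Lambda/2}$. The squared norms sum to $2\alpha^2M+O(\alpha)=\Lambda^2/(8M)+O(\alpha)$, as required.

*Middle stage for transformers.* Put $\kappa=1-1/d$ and
$$\alpha=\frac{\Lambda}{\rho M},\qquad\chi=\frac{1+\alpha}{1-\alpha(\rho-1)}.$$
Then $\gamma\asymp e^{-\Lambda}$. Since $\lambda_b\ge\lambda$, we have $\rho\le2$.

Embed a token $x$ at position $t$ as $\nu(R^tm+\langle a,x-x_{\rm cls}\rangle\tau)$, with $a$ generic. The class token becomes $m$. Let $s_i$ be the average $\tau$-coordinate of the embedded sequence $i$. If sequences $i$ and $j$ first differ at position $t$, then
$$s_i-s_j=T^{-1}R^{-t}\langle a,x_{i,t}-x_{j,t}\rangle+O(R^{-t-1}).$$
Hence the $s_i$ are distinct for a large fixed $R$.

In the first attention layer take $W_Q=W_K=0$ and $W_O=W_V=\sqrt\gamma\,\tau\tau^\top$. Set all other attention matrices to zero. This costs $\lambda\gamma=O(\Lambda/L)$ and produces the features $[0,\gamma s_i]$.

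At step $j$ of the middle stage use
$$A=\alpha\big(\eta\,(\eta,0)^\top+m_-\hat m^\top+P_j\mathbf 1\,(m,0)^\top\big).$$
Here $m_-=\sqrt\kappa\,e_1$ and $\Pi m_-=-\kappa m$. Thus $\|A\|\le\alpha(\sqrt\rho+\sqrt d\,P_j)$, and the squared norms sum to at most $\Lambda^2/(\rho M)+C\alpha$. If $|p|\le P_j$, the preactivations are nonnegative and the block acts by
$$[p,s]\mapsto\Big[\frac{(1+\alpha)p}{Z},\frac sZ\Big],\qquad Z=1-\alpha\kappa\big(1+\beta^2\sqrt{1+p^2+s^2}\big).$$

For $s=0$ and $p\in[0,1]$, this formula is continuous, fixes $0$, and multiplies $p$ by at least $\chi$. Solving backwards gives, for each class $k$, an orbit $[\bar p_j,0]$ with $\bar p_M=k/(2K)$ and $0<\bar p_j\le P_j/2$. Run the first stage with $p^{(k)}=\bar p_0$.

Now let $[p_j,\tilde s_j]$ be the orbit of a sample of class $k$, and put $E_j=|\log(p_j/\bar p_j)|$. Initially $E_0=0$ and $|\tilde s_0|\le C\gamma$. Suppose that the bounds $E_j\le\log2$ and $|\tilde s_j|\le e^{-\Lambda/4}$ hold up to some step. Up to that step, $p_j\le P_j$ and
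$$-\log Z\le\alpha(\rho-1)+C\alpha\big(P_j^2+e^{-\Lambda/2}+\alpha\big).$$
Summing gives
$$|\tilde s_{j+1}|\le C\gamma e^{\Lambda(\rho-1)/\rho}\le Ce^{-\Lambda/\rho}\le Ce^{-\Lambda/2}.$$
Comparing the values of $Z$ along the two orbits gives
$$E_{j+1}\le E_j+C\alpha\big(|p_j^2-\bar p_j^2|+\tilde s_j^2\big)\le(1+C\alpha P_j^2)E_j+C\alpha e^{-\Lambda}.$$
Hence $E_{j+1}\le C\Lambda e^{-\Lambda}$. Both assumed bounds therefore persist up to step $M$, where the feature is within $Ce^{-\Lambda/2}$ of $[k/(2K),0]$. ∎

For the rest of the appendix, $\theta$ is near-optimal. Proposition A.1 and Section 4.1 give
$$\sum_l\omega_l^2+\operatorname{tr}\Sigma_W^L\le C\frac{\Lambda^2}L,\qquad|u_i^L-u_j^L|\ge c\quad\text{whenever }k(i)\ne k(j). \tag{2}$$

### A.3 Two general lemmas

Consider a block $F$ with augmented matrix $A$ and weight matrix $W$. Put $\omega=\|A\|$ and $f(u)=\sigma(A\hat u)$. For any $u,v$ there is a diagonal matrix $D$ of *slopes* in $[0,1]$ such that $f(u)-f(v)=DW(u-v)$.

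**Lemma A.2.** Let $\omega\le c$. Let $u\ne v$ lie in $\mathbb S$, and put $\eta=(u-v)/|u-v|$. Then $F(u)\ne F(v)$ and, uniformly in $u$ and $v$,
$$\log\frac{|F(u)-F(v)|}{|u-v|}=\langle W,D\eta\eta^\top\rangle-\frac{\langle u,f(u)\rangle+\langle v,f(v)\rangle}2+O(\omega^2). \tag{3}$$

*Proof.* With $y=u+\Pi f(u)$ and $y'=v+\Pi f(v)$,
$$|F(u)-F(v)|^2=\frac{|y-y'|^2-(|y|-|y'|)^2}{|y||y'|}.$$
We have $|y-y'|^2=|u-v|^2\big(1+2\eta^\top DW\eta+O(\omega^2)\big)$. Also,
$$|y|^2=1+2\langle u,f(u)\rangle+|\Pi f(u)|^2$$
is an $O(\omega)$-Lipschitz function of $u$. Hence $(|y|-|y'|)^2=O(\omega^2)|u-v|^2$. Taking logarithms proves the claim. ∎

**Lemma A.3.** Suppose that a number $\mathcal E>0$ and matrices $G_l$ with $\|G_l\|^2\le\rho$ satisfy
$$\operatorname{Gap}(\theta)\ge c\,\mathcal E+\frac\lambda2\sum_l\omega_l^2,\qquad\sum_l\langle A_l,G_l\rangle\ge\log\frac1{\mathcal E}-C .$$
Then $\operatorname{Gap}(\theta)\ge\lambda\Lambda^2/(2\rho L)-C\Lambda/L$. Moreover, the *defects*
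$$\mathcal D_l=\|A_l/h-G_l\|^2+\rho-\|G_l\|^2\ge0$$
satisfy $\sum_l\mathcal D_l\le CL/\Lambda$.

*Proof.* Expanding the square gives $\omega_l^2=h^2\mathcal D_l+2h\langle A_l,G_l\rangle-h^2\rho$. Since $h\rho L=\Lambda$,
$$\operatorname{Gap}(\theta)\ge c\,\mathcal E+\lambda h\log\frac1{\mathcal E}-\frac{\lambda h\Lambda}2-Ch+\frac{\lambda h^2}2\sum_l\mathcal D_l .$$
The sum of the first two terms is minimized at $\mathcal E=\lambda h/c$, where it is at least $\lambda h\Lambda-Ch$. Hence
$$\operatorname{Gap}(\theta)\ge\frac{\lambda\Lambda^2}{2\rho L}-Ch+\frac{\lambda h^2}2\sum_l\mathcal D_l .$$
This proves the lower bound. Near-optimality and Proposition A.1 then give $\sum_l\mathcal D_l\le C/h$. ∎

### A.4 Proof of Theorem 4.3

For $p_1,\dots,p_4\in\mathbb S$ with cyclically consecutive points distinct, define
$$\Phi=\log\frac{|p_1-p_2|\,|p_3-p_4|}{|p_2-p_3|\,|p_4-p_1|}.$$

**Lemma A.4 (four-point inequality).** Let $\eta_1,\tau_1,\eta_2,\tau_2$ be unit vectors along the edges $p_1p_2$, $p_2p_3$, $p_3p_4$, $p_4p_1$. A block with $\omega\le c$ changes $\Phi$ by $\langle W,G\rangle+O(\omega^2)$, for a matrix $G$ such that $\|G\|^2\le8$ and
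$$\big\|G-2(\eta_1\eta_1^\top-\tau_1\tau_1^\top)\big\|^2+\langle\eta_1,\tau_1\rangle^2\le C\,(8-\|G\|^2). \tag{4}$$

*Proof.* Apply (3) to the four edges. The terms $\langle p_j,f(p_j)\rangle$ cancel, leaving
$$G=\sum_{j=1}^2D_j\eta_j\eta_j^\top-\sum_{k=1}^2D'_k\tau_k\tau_k^\top ,$$
where $D_j$ and $D_k'$ are the slope matrices of the edges.

*Step 1: the possible slopes.* The four slopes of one neuron, in cyclic order, form a point of $[0,1]^4$. We claim that they can be chosen in the convex hull $\mathcal P$ of the 14 vertices other than $(1,0,1,0)$ and $(0,1,0,1)$.

Suppose first that the four preactivations are distinct, and let the position of the ReLU kink vary. The slope vector is affine in this position between consecutive preactivations, and constant outside their range. It therefore suffices to place the kink at one of the four values.

If the kink is at one of the two lowest values, the two edges avoiding the lowest point have slope $1$. If it is at one of the two highest values, the two edges avoiding the highest point have slope $0$. In either case two adjacent edges have the same slope in $\{0,1\}$. The corresponding face of the cube contains neither excluded vertex, so it lies in $\mathcal P$. Ties follow by passing to a limit.

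Inequality (4) says that a convex function of the slopes is nonpositive. We may therefore assume that every neuron is at one of the 14 vertices.

*Step 2: the norm bound.* Choose signs so that $g=\langle\eta_1,\eta_2\rangle\ge0$ and $g'=\langle\tau_1,\tau_2\rangle\ge0$. Put $c_{jk}=\langle\eta_j,\tau_k\rangle$. For a neuron $r$, write $x_j=(\eta_j)_r$ and $y_k=(\tau_k)_r$. Row $r$ of $G$ is
$$G_r=\sum_{j\in I}x_j\eta_j-\sum_{k\in J}y_k\tau_k,$$
where $I,J\subseteq\{1,2\}$ and $(|I|,|J|)\notin\{(2,0),(0,2)\}$. Define
$$\Delta_r=2|x|^2+2|y|^2+\sum_{j,k}\big[c_{jk}^2(x_j^2+y_k^2)-2c_{jk}x_jy_k\big]-|G_r|^2 .$$
Each bracket sums to zero over $r$. Hence $\Delta:=\sum_r\Delta_r=8-\|G\|^2$. Expanding $|G_r|^2$ gives
$$\Delta_r=X_I+Y_J+\sum_{j,k}c_{jk}^2(x_j^2+y_k^2)-2\!\!\sum_{(j,k)\notin I\times J}\!\!c_{jk}x_jy_k ,$$
where $X_I=2|x|^2-|\sum_{j\in I}x_j\eta_j|^2$ and $Y_J$ is defined in the same way from $y$ and the $\tau_k$. Note that
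$$X_{\{1,2\}}\ge(1-g)|x|^2,\qquad X_{\{1\}}=x_1^2+2x_2^2,\qquad X_\emptyset=2|x|^2 .$$
There are three cases.

(i) If $|I|=|J|=2$, then
$$\Delta_r\ge(1-g)|x|^2+(1-g')|y|^2+\sum_{j,k}c_{jk}^2(x_j^2+y_k^2).$$

(ii) If exactly one index is missing, we may assume by symmetry that $I=\{1\}$ and $J=\{1,2\}$. Completing squares gives
$$\Delta_r\ge x_1^2+(1-g')|y|^2+\sum_k(x_2-c_{2k}y_k)^2+\sum_{j,k}c_{jk}^2x_j^2+\sum_kc_{1k}^2y_k^2 .$$

(iii) If $|I|,|J|\le1$, then $X_I\ge|x|^2$ and $Y_J\ge|y|^2$. Each pair $(j,k)$ contributes at least $(c_{jk}^2-|c_{jk}|)(x_j^2+y_k^2)\ge-\frac14(x_j^2+y_k^2)$. Thus $\Delta_r\ge\frac12(|x|^2+|y|^2)$.

In all cases $\Delta_r\ge0$, so $\|G\|^2\le8$.

*Step 3: stability.* The left side of (4) is bounded, so we may assume that $\Delta$ is below a small absolute constant. Define
$$G^0=\sum_j\eta_j\eta_j^\top-\sum_k\tau_k\tau_k^\top,\qquad E=\sum_r\Big(\sum_{j\notin I}x_j^2+\sum_{k\notin J}y_k^2\Big).$$
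Then $\|G-G^0\|^2\le4E$. A row of type (iii) contributes at most $2\Delta_r$ to $E$. For a row of type (ii),
$$x_2^2=x_2(x_2-c_{21}y_1)+(c_{21}x_2)y_1\le\sqrt{\Delta_r}\,(|x_2|+|y_1|).$$
Cauchy–Schwarz gives $E\le C\sqrt\Delta$, and so $\|G^0\|^2\ge7$. Since $\|G^0\|^2\le4+2g^2+2g'^2$, it follows that $g,g'\ge1/2$.

In all three cases, including the symmetric versions of (ii),
$$\Delta_r\ge\tfrac12(1-g)\min(x_1^2,x_2^2)\qquad\text{and}\qquad\Delta_r\ge\tfrac12x_1^2\min_{j,k}c_{jk}^2 .$$
By Cauchy–Schwarz, $\frac14\le g^2\le2\sum_r\min(x_1^2,x_2^2)$. Summing the first inequality therefore gives $1-g\le16\Delta$, and by symmetry $1-g'\le16\Delta$. Thus
$$|\eta_1-\eta_2|^2+|\tau_1-\tau_2|^2\le C\Delta .$$
Summing the second gives $\min c_{jk}^2\le2\Delta$, and hence $c_{11}^2\le C\Delta$.

Finally, a row of type (ii) satisfies $x_2^2\le2\Delta_r+2(x_1-x_2)^2$. This improves the bound on $E$ to $E\le C\Delta$. Together these estimates prove (4). ∎

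**Lemma A.5.** Suppose that the embedding gives distinct features to samples of different classes. For any classes $k\ne k'$ there are embedded samples $p_1\ne p_4$ of class $k$ and $p_2\ne p_3$ of class $k'$ with $\Phi\le C$. The constant does not depend on the embedding.

*Proof.* Put $\tilde x=(x,1)$, and rescale $Q=\Pi[W_e,b_e]$ to have operator norm $1$. Write $Q=pq^\top+Q'$, where $p,q$ are top singular vectors and $\|Q'\|_{\rm op}=s$ is the second singular value.

Fix a ball contained in both convex hulls. Uniformly over unit vectors $q$, it contains a point with $|\langle q,\tilde x\rangle|\ge c$. After possibly changing the signs of $p$ and $q$, each of the two classes therefore contains a sample with $\langle q,\tilde x\rangle\ge c$. The features $p_1,p_2$ of these samples lie within $Cs$ of $p$. Hence $0<|p_1-p_2|\le Cs$.

The matrix $(I-p_1p_1^\top)Q$ differs from $Q$ by a matrix of rank at most one, so its operator norm is at least $s$. The vectors $\tilde x$ of class $k$ span $\mathbb R^{d_0+1}$, so one of them satisfies $|(I-p_1p_1^\top)Q\tilde x|\ge cs$. Since $|Q\tilde x|\le C$, its feature $p_4$ satisfies $|p_4-p_1|\ge cs$. In the same way, class $k'$ has a feature $p_3$ with $|p_3-p_2|\ge cs$.

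Thus $|p_1-p_2|$ is at most $C$ times the smaller of $|p_4-p_1|$ and $|p_3-p_2|$. By the triangle inequality, $|p_3-p_4|$ is at most $C$ times the larger. ∎

*The gap.* By (2), Lemma A.5 applies. For each pair of classes, follow its four samples through the network, and let $\Phi_l$ be the value of $\Phi$ at layer $l$. Distinct features remain distinct by Lemma A.2. We have $\Phi_0\le C$, while (2) gives
$$\Phi_L\ge\log(1/\operatorname{tr}\Sigma_W^L)-C .$$
Take $G_l$ from Lemma A.4 and append a zero column. By (2), the errors $O(\omega_l^2)$ sum to $o(1)$. Together with Lemma 4.1, this verifies the hypotheses of Lemma A.3 with $\mathcal E=\operatorname{tr}\Sigma^L_W$. The formula for the gap follows.

Let $\zeta_l^2$ be the sum of the defects $\mathcal D_l$ over all pairs of classes. Then
$$\sum_l\zeta_l^2\le CL/\Lambda,\qquad\omega_l\le h(\sqrt\rho+\zeta_l). \tag{5}$$

*Parts (a) and (b).* Consider the quadruple of any pair of classes at layer $l$. Let $\eta,\tau$ be the directions of its edges $p_1p_2$ and $p_2p_3$, and put $B=\eta\eta^\top-\tau\tau^\top$. By (4),
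$$\big\|A_l/(2h)-[B,0]\big\|+|\langle\eta,\tau\rangle|\le C\zeta_l . \tag{6}$$
Define $\eta_l,\tau_l$ from one fixed pair of classes. Since $2h=\Lambda/(4L)$, this proves (a).

Next, $(B^2+B)/2=\eta\eta^\top+O(|\langle\eta,\tau\rangle|)$. By (6), the projectors $\eta\eta^\top$ of all pairs of classes are therefore within $C\zeta_l$ of $\eta_l\eta_l^\top$.

Let $w_l$ be the largest within-class distance at layer $l$. Every between-class difference is within $2w_l$ of $\pm(p_1-p_2)$ for the corresponding quadruple. Hence, for all $i,j$,
$$\big|(I-\eta_l\eta_l^\top)(u_i^l-u_j^l)\big|\le C\big(\zeta_l|u_i^l-u_j^l|+w_l\big). \tag{7}$$
This is immediate if $\zeta_l\ge1$ or $k(i)=k(j)$. Squaring, averaging over $i,j$ and using $w_l^2\asymp\operatorname{tr}\Sigma^l_W$ proves (b).

*Parts (c) and (d).* Let $\delta_l$ be the smallest between-class distance at layer $l$. Let $l_0$ be the least index such that $w_l\le\delta_l/\sqrt\Lambda$ for all $l_0\le l\le L$. It exists by (2). Put $\zeta_l'=\zeta_l+\Lambda^{-1/2}$. By (5) and Cauchy–Schwarz,
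$$h\sum_l\zeta_l'\le C\sqrt\Lambda .$$

Fix $l_0\le l<L$. By (7), the sine of the angle between $\eta_l$ and any between-class chord is at most $C\zeta'_l$. A triangle with vertices in three different classes thus has angles with sines at most $C\zeta_l'$. Its circumradius is at most $1$, so its sides are at most $C\zeta_l'$ by the law of sines. Since $K\ge3$, all features lie in a set of diameter $C\zeta'_l$.

A unit vector along a chord $pp'$ has inner product $\pm|p-p'|/2$ with $p$. Consequently,
$$|\langle\eta_l,u_i^l\rangle|+|\langle\tau_l,u_i^l\rangle|\le C\zeta_l'\qquad\text{for all }i.$$
Now (6) gives $|A_l\hat u_i^l|\le Ch\zeta_l'$ and $\|W_l\|_{\rm op}\le2h+Ch\zeta_l$. By (3), block $l$ changes the logarithm of every nonzero distance by at most $2h+Ch\zeta_l'+C\omega_l^2$.

By (2), $\log\delta_L\ge-C$ and $\log w_L\le-\Lambda/2+C\log\Lambda$. Summing backwards gives, for $l\ge l_0$ and $t=l/L$,
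$$\log\delta_l\ge-\frac{1-t}4\Lambda-C\sqrt\Lambda,\qquad\log w_l\le-\frac{1+t}4\Lambda+C\sqrt\Lambda . \tag{8}$$

A single block changes distances by a factor $1+o(1)$. If $l_0>0$, minimality therefore gives $w_{l_0}/\delta_{l_0}\ge1/(2\sqrt\Lambda)$. Comparing with (8) shows that $l_0\le CL/\sqrt\Lambda$. By (3) and (5), the blocks before $l_0$ change log-distances by $O(\sqrt\Lambda)$ in total. Hence (8) holds for all $l$.

For the opposite bounds, each chosen quadruple satisfies
$$\Phi_l\le C+\sqrt8\sum_{j<l}\omega_j\le t\Lambda+C\sqrt\Lambda .$$
The lower bounds that (8) gives for the four signed terms of $\Phi_l$ already sum to $t\Lambda-C\sqrt\Lambda$. Each of them is therefore tight up to $O(\sqrt\Lambda)$. Every between-class distance is at most $|p_1-p_2|+2w_l$ for the corresponding quadruple, so (c) follows.

For $l\ge l_0$, the trace of $\Sigma_B^l$ is comparable to the largest squared between-class distance. Thus (c) implies (d). ∎

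### A.5 Proof of Theorem 4.5

**Lemma A.6.** For $u\in\mathbb S$ and $\kappa=1-1/d$, we have $\kappa-|u_-|^2\ge c\min_r|u-m_r|^2$.

*Proof.* Let $u_r$ be the most negative coordinate, and put $S=\|u_+\|_1=\|u_-\|_1\ge1/2$. Since $|u_-|^2\le S|u_r|$,
$$d(\kappa-|u_-|^2)=(d-1)|u_+|^2-|u_-|^2\ge(d-1)\sum_{j\ne r}\Big((u_j)_+-\frac S{d-1}\Big)^2+S(S-|u_r|).$$
Also, $\|u_--Se_r\|_1=2(S-|u_r|)$. The vector
$$y=S\Big(-e_r+\frac1{d-1}\sum_{j\ne r}e_j\Big)$$
therefore satisfies $|u-y|^2\le C(\kappa-|u_-|^2)$. It is a positive multiple of $m_r$, so $|u-m_r|\le2|u-y|$. ∎

**Lemma A.7 (two-point inequality).** There is a constant $C_0$ such that $\Psi(\delta)=\delta/(1+C_0\delta)$ has the following property. Let $\omega\le c$, let $u,v\in\mathbb S$, and write $u-v=\delta\eta$ with $\delta\ge0$ and $|\eta|=1$. There is a matrix $G$ with $\|G\|^2\le\rho$ and $\langle A,G\rangle\ge0$ such that
$$\Psi(|F(u)-F(v)|)\le\Psi(\delta)\,e^{\langle A,G\rangle+C\omega^2}, \tag{9}$$
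$$\delta+\min_r|u-m_r|^2+\big\|G-\eta\,(\eta,0)^\top-u_-\hat u^\top\big\|^2\le C(\rho-\|G\|^2). \tag{10}$$

*Proof.* For $\delta>0$, let $q$ be the right side of (3) without its error term. If $\delta=0$ or $q\le0$, take $G=0$.

Otherwise $\omega>0$. Let $D'$ be the diagonal matrix of ReLU activation indicators at $u$. Then
$$-\langle u,f(u)\rangle\le\langle u_-,f(u)\rangle=\langle A,D'u_-\hat u^\top\rangle .$$
The function $u\mapsto\langle u,f(u)\rangle$ is $O(\omega)$-Lipschitz. Hence, for a constant $C_1$,
$$q\le\langle A,G^0\rangle+C_1\omega\delta,\qquad G^0:=D\eta\,(\eta,0)^\top+D'u_-\hat u^\top .$$
Set $C_0=C_1+2$ and
$$G=\frac{G^0+C_1\delta A/\omega}{1+C_0\delta}.$$
Then $\langle A,G\rangle\ge q/(1+C_0\delta)>0$. As a function of $\log\delta$, the quantity $\log\Psi$ is concave with slope $1/(1+C_0\delta)$. So (3) implies (9).

Put $n^2=|D\eta|^2+(1+\beta^2)|D'u_-|^2$. The diagonal entries of $D$ and $D'$ lie in $[0,1]$, so
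$$\rho-n^2\ge|\eta-D\eta|^2+|u_--D'u_-|^2+(\kappa-|u_-|^2)\ge0 . \tag{11}$$
We have $\langle\eta,u\rangle=\delta/2$. Replacing $(\eta,0)$ in $G^0$ by $(\eta-\frac\delta2u,0)$ makes the two summands orthogonal, which shows that $\|G^0\|\le n+\delta/2$. Using $\rho\ge1$ and $\delta\le2$, we obtain
$$\sqrt\rho-\|G\|\ge\frac{\sqrt\rho-n+\delta}{1+2C_0}.$$
Thus $\|G\|^2\le\rho$ and $\delta+\rho-n^2\le C(\rho-\|G\|^2)$. Inequality (10) now follows from (11), Lemma A.6 and $\|G-G^0\|\le C\delta$. ∎

*The gap.* Let $\gamma_l=\|W_O^lW_V^l\|_{\rm op}$ and $\Gamma=\sum_l\gamma_l$. Since $\gamma_l\le\frac12(\|W_O^l\|^2+\|W_V^l\|^2)$,
$$\operatorname{Gap}(\theta)\ge\lambda\Gamma+\frac\lambda2\sum_l\omega_l^2 .$$
Attention averages unit vectors, so $|u_i^l-v_i^l|\le2\gamma_l$ for any attention scores.

Fix samples $i,j$ of different classes, and put $\psi_l=\Psi(|v_i^l-v_j^l|)$. The common class token gives $\psi_0=0$, and (2) gives $\psi_L\ge c$. Take $G_l$ from Lemma A.7 applied to $u_i^l$ and $u_j^l$. Since $\Psi$ is $1$-Lipschitz,
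$$\psi_{l+1}\le(\psi_l+4\gamma_l)\,e^{\langle A_l,G_l\rangle+C\omega_l^2}.$$
All exponents are nonnegative. Iterating and using (2) gives
$$c\le4\Gamma\exp\Big(\sum_l\langle A_l,G_l\rangle+o(1)\Big).$$
Lemma A.3 therefore applies with $\mathcal E=\Gamma$, which proves the formula for the gap. Let $\zeta_l^2$ be the sum of the defects over all ordered pairs $(i,j)$ from different classes. Then (5) holds again.

*The features.* We may assume $\zeta_l\le1$, as the claims are otherwise trivial. By (10), all between-class distances are at most $C\zeta_l^2$. By the triangle inequality, so are all within-class distances. Again by (10), all features lie within $C\zeta_l$ of a single $m_r$.

For every between-class pair, (10) now gives
$$\big\|\eta\,(\eta,0)^\top-\big(A_l/h-(m_r)_-\hat m_r^\top\big)\big\|\le C\zeta_l .$$
The matrix in parentheses does not depend on the pair. All the projectors $\eta\eta^\top$ are therefore within $C\zeta_l$ of one of them, say $\eta_l\eta_l^\top$.

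Every within-class difference is a difference of two between-class differences. Hence, for all $i,j$,
$$\big|(I-\eta_l\eta_l^\top)(u_i^l-u_j^l)\big|^2\le C\zeta_l^2\max_{i',j'}|u^l_{i'}-u^l_{j'}|^2\le C\zeta_l^2\operatorname{tr}\Sigma^l .$$
Averaging over $i,j$ gives $\mathrm{off}_l\le C\zeta_l^2$. ∎

### A.6 Proof of Corollary 4.6

*Part 1.* Let $l\ge L-aL/\Lambda$ for a constant $a>0$, and set $\Gamma=0$ for ResNets. By (5) and Cauchy–Schwarz,
$$|u_i^l-u_i^L|\le C\sum_{j=l}^{L-1}\omega_j+2\Gamma\le C(a+\sqrt a)+o(1).$$
The features $U^L$ are within $o(1)$ of a UFM minimizer. Both NC1 and NC2 vanish on the compact set of minimizers and are continuous near it. A sufficiently small $a=a(\epsilon)$ therefore makes all these layers $\epsilon$-collapsed.

*Part 2.* In both architectures, $\mathrm{off}_l\le C(\zeta_l^2+\mathrm{NC1}_l)$. Choose $\epsilon_0\le1/8$ with $C\epsilon_0\le1/6$. By (1), every $\epsilon_0$-collapsed layer $l<L$ has $\zeta_l^2\ge1/(6C)$. By (5), there are $O(L/\Lambda)=O(L/\log L)$ such layers. ∎

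*Vanishing bias decay.* The ResNet construction uses no block biases. In the proofs of the ResNet gap, of Theorem 4.3(a)–(b) and of Part 2 above, $\beta$ enters only through Lemma A.2. With absolute constants, that lemma requires $(1+\beta^2)\omega^2\le c$ and has error $O((1+\beta^2)\omega^2)$. These proofs thus remain valid when $(1+\beta^2)\Lambda^2/L\to0$, which is the condition $\lambda_bL/\log^2L\to\infty$ stated in Section 4.4.
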